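# The Cost of Regularity for iIOSS Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integral-input-output to state stability (iIOSS) is characterized by the existence of a continuous Lyapunov function. We show that, with unconstrained inputs, every improvement in the regularity of this function can require a larger gain. For each even $d\ge2$ we give a planar polynomial system, not affine in its two inputs, which is iIOSS with input gain $\log^2(1+s)$. It admits a Lyapunov function of Hölder order $r>0$ with input gain $O(s^p)$ if and only if $p\ge dr/(1+r)$. We also determine exactly which input gains allow a continuous, $C^k$, $C^\infty$, or analytic Lyapunov function. A second construction shows that every nonempty open monotone set of triples (regularity, output exponent, input exponent) is the set achieved by the Lyapunov functions of some smooth planar system with full state output.

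## 1 Introduction

This paper concerns the Lyapunov functions of systems

$$\dot x(t)=f(x(t),u(t)),\qquad y(t)=h(x(t)), \tag{1}$$

with states in $\mathbb R^n$ and inputs ranging over all of $\mathbb R^m$. Throughout, $h$ is locally Lipschitz, $f$ is continuous, and both vanish at the origin. We require $f$ to be locally Lipschitz in $x$, uniformly for $u$ *in bounded sets*, so that bilinear and polynomial systems are included (see Remark 4.2).

In the theory of input to state stability (ISS), estimates on trajectories are matched by dissipation inequalities. This was done for ISS in [12], for integral-ISS (iISS) in [4], and for input-output to state stability in [8]. Ingalls [7] did it for the detectability notion iIOSS; see also [2]. Three levels of regularity appear in [7]. A lower semicontinuous Lyapunov function is shown to be sufficient, a continuous one is constructed, and a smooth one is obtained when the input set is compact. Whether a smooth function exists in general is left open there.

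We ask a quantitative question: how much can the regularity be improved while keeping the gains? The gains say which signals count as having finite energy, and they define the norm observer of [7]. All of our examples have smooth Lyapunov functions. What we compute is how large the gains of such functions must be.

The closest earlier work is that of Rosier and Sontag [11] on the $H_\infty$ inequality $\dot V\le-|x|^2+\gamma|u|^2$. For input-affine systems they separate continuous, Lipschitz and $C^1$ solvability at a fixed $\gamma$. They also prove that an arbitrarily small increase in $\gamma$ gives a solution which is smooth off the origin. For a non-affine system built from Lipschitz vector fields, they show that there is a Lipschitz solution but no $C^1$ solution for any $\gamma$ ([11], Proposition 3.4). Earlier, Lin, Sontag and Wang [9] showed that their converse theorem for robust stability fails for noncompact disturbance sets. We use two ideas from these papers. Large inputs force $V$ to be monotone along certain vector fields, and continuity carries this information across the zeros of those fields. The examples in [1, 10] are of a different kind: they rule out polynomial Lyapunov functions for systems with no inputs.

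Our main result, Theorem 1, exhibits a continuum of gaps in one polynomial system. It gives the exact set of admissible input gains at each level of regularity from continuous to analytic. The same method extends the non-affine example of [11] to every order of differentiability, with polynomial data (Proposition 3.4). Theorem 2 brings in the output. It shows that regularity can also cost output gain, and that the three quantities can be traded against each other according to any prescribed nonempty open monotone set.

### 1.1 Basic Definitions and Notation

We write $|\cdot|$ for the Euclidean norm and $z_+=\max\{z,0\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Inputs are measurable and locally essentially bounded. The solution from $\xi$ under the input $u$ is $x(t,\xi,u)$, and its output is $y(t,\xi,u)$. The system is *forward complete* when all solutions exist for all $t\ge0$.

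The set $\partial_DV(\xi)$ of *viscosity subgradients* consists of the vectors $\zeta$ with $V(\xi+e)\ge V(\xi)+\zeta\cdot e+o(|e|)$ as $e\to0$.

**Definition 1.1** Let $r=k+a$, where $k\ge0$ is an integer and $0<a\le1$. A function is *of class* $\Lambda^r$ if it is $C^k$ and its derivatives of order $k$ are locally Hölder continuous with exponent $a$. We put $\Lambda^0=C^0$. □

Thus $\Lambda^1$ is the class of locally Lipschitz functions, and $\Lambda^r\subset C^k\subset\Lambda^k$ for $r>k$. Suppose $\psi$ is defined near $0\in\mathbb R$ and is constant to the left of $0$. For $r>0$ and $k\ge1$, Taylor's theorem gives, as $z\downarrow0$,

$$\psi(z)-\psi(0)=O(z^r)\ \text{ if }\psi\in\Lambda^r,\qquad \psi(z)-\psi(0)=o(z^k)\ \text{ if }\psi\in C^k. \tag{2}$$

When gains are compared, the symbols $O$ and $o$ always refer to large values of the argument.

## 2 Gains in the iIOSS Property

**Definition 2.1** A forward complete system (1) is *iIOSS* if, for some $\alpha\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$, all solutions satisfy

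$$\alpha(|x(t,\xi,u)|)\le\beta(|\xi|,t)+\int_0^t\gamma_1(|y(s,\xi,u)|)+\gamma_2(|u(s)|)\,ds\qquad\forall t\ge0. \tag{3}$$

Given $\sigma\in\mathcal K$, the system is *iIOSS with input gain $\sigma$* if this holds with $\gamma_2=O(\sigma)$. □

### 2.1 Gains of iIOSS Lyapunov Functions

**Definition 2.2** An *iIOSS Lyapunov function* is a continuous $V:\mathbb R^n\to\mathbb R_{\ge0}$ such that

$$\underline\alpha(|\xi|)\le V(\xi)\le\overline\alpha(|\xi|), \tag{4}$$

$$\zeta\cdot f(\xi,\mu)\le-\kappa(|\xi|)+\sigma_1(|h(\xi)|)+\sigma_2(|\mu|) \tag{5}$$

for all $\xi$, $\mu$ and $\zeta\in\partial_DV(\xi)$. Here $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, $\sigma_1,\sigma_2\in\mathcal K$, and $\kappa$ is continuous and positive definite. We say that $V$ has *input gain $\sigma$* if one can take $\sigma_2=O(\sigma)$. □

**Proposition 2.3** ([7], Proposition 2.6 and Section 3.1; see also [6], Chapter 4) If a forward complete system has an iIOSS Lyapunov function $V$, then

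$$V(x(t))-V(x(0))\le\int_0^t-\kappa(|x(s)|)+\sigma_1(|y(s)|)+\sigma_2(|u(s)|)\,ds \tag{6}$$

along all solutions, and (3) holds with $\gamma_i=2\sigma_i$. □

Our Lipschitz hypothesis suffices here, because each input is essentially bounded on $[0,t]$ and (3) is derived from (4) and (6) alone.

**Remark 2.4** In the other direction, suppose (3) holds. As in [5], Lemma 2.2, put

$$S(\xi)=\sup_{t\ge0,\,u}\Big\{\alpha(|x(t,\xi,u)|)-\int_0^t\gamma_1(|y(s,\xi,u)|)+\gamma_2(|u(s)|)\,ds\Big\}.$$

Then $\alpha(|\xi|)\le S(\xi)\le\beta(|\xi|,0)$. As a supremum of continuous functions, $S$ is lower semicontinuous. Concatenation of inputs shows that $S$ satisfies (6) with $\kappa=0$ and $\sigma_i=\gamma_i$. □

## 3 An Exact Trade-off in the Plane

For $d>0$, consider the system

$$\begin{aligned}\dot x_1&=-(1+|x|^2)x_1-Qx_2^2,\\ \dot x_2&=-(1+|x|^2)x_2+Qx_1x_2+x_1x_2|u_1|^d,\end{aligned} \tag{7}$$

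where

$$Q=x_1^3|u_1|^{2d}+|u_2|^d.$$

It is polynomial when $d$ is an even integer.

**Theorem 1** *Let $d>0$, let $h$ be any output map, and let $\sigma\in\mathcal K$. System (7) is forward complete and ISS. It admits an iIOSS Lyapunov function with input gain $\sigma$ which is*

1. *continuous, if and only if $\displaystyle\int_1^\infty\frac{ds}{s\,\sigma(s)}<\infty$;*
2. *of class $\Lambda^r$, for a given $r>0$, if and only if $s^{dr/(1+r)}=O(\sigma(s))$;*
3. *of class $C^k$, for a given integer $k\ge1$, if and only if $s^{dk/(1+k)}=o(\sigma(s))$;*
4. *of class $C^\infty$, if and only if $s^p=o(\sigma(s))$ for every $p<d$;*
5. *real analytic, if and only if $s^d=O(\sigma(s))$.*

*The condition in 1 is also necessary and sufficient for (7) to be iIOSS with input gain $\sigma$.*

**Remark 3.1** For $d=2$ the theorem gives the following.

| Input gain | Attainable regularity | Unattainable regularity |
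|---|---|---|
| $\log^2(1+s)$ | continuous | Hölder of any positive order |
| $s$ | locally Lipschitz | $C^1$ |
| $s^{4/3}$ | locally Lipschitz gradient | $C^2$ |
| $s^p$, $0<p<2$ | $\Lambda^{p/(2-p)}$ | $\Lambda^r$ with $r>p/(2-p)$ |
| $s^2/\log(e+s)$ | $C^\infty$ | analytic |
| $s^2$ | analytic | |

□

**Remark 3.2** The gains allowed in (3) do not depend on $d$, while Hölder order $r$ needs the exponent $dr/(1+r)$. So even among planar polynomial systems, and for any $r>0$, the gain exponent of a $\Lambda^r$ Lyapunov function cannot be bounded in terms of the gains in (3). □

**Remark 3.3** With $h=0$, Theorem 1 is a statement about the iISS Lyapunov functions of [4]. The lower bounds use only that $V$ is proper and that $\dot V\le\omega(x)(1+\sigma(|u|))$ for some continuous $\omega$. They therefore apply as well to ISS Lyapunov functions in dissipation form, and to the inequality $\dot V\le V+\sigma(|u|)$ used for forward completeness in [3]. □

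Changing one exponent in $Q$ gives a result on the $H_\infty$ inequality.

**Proposition 3.4** Let $k\ge1$ be an integer. Consider the polynomial system (7) with $d=4$ and with $Q$ replaced by $x_1^3u_1^{2k+6}+u_2^4$. For $\gamma=4$, the inequality

$$\zeta\cdot f(\xi,\mu)\le-|\xi|^2+\gamma|\mu|^2\qquad\forall\xi\ne0,\ \forall\mu,\ \forall\zeta\in\partial_DV(\xi) \tag{8}$$

has a solution $V\in\Lambda^k$ satisfying (4). For no $\gamma>0$ does it have a solution which satisfies (4) and is $C^k$ off the origin. □

To prove both statements together, we write

$$z=x_1,\qquad q=\tfrac12|x|^2,\qquad w=|u_1|^d,\qquad v=|u_2|^d,$$

and allow $Q=z^3w^{1+\nu}+v$ with $\nu\ge1$. Theorem 1 has $\nu=1$, and Proposition 3.4 has $\nu=(k+1)/2$. Then

$$\dot z=-(1+2q)z-x_2^2\,(z^3w^{1+\nu}+v),\qquad \dot q=-2q(1+2q)+x_2^2\,zw. \tag{9}$$

These equations show the mechanism. For $z<0$, large inputs move the state cheaply along circles in both directions, so $V$ cannot depend on $z$ there. For $z>0$, the input $u_1$ converts a decrease of $z$ into an increase of $q$, so $V$ must increase with $z$. The smaller the gain, the more abruptly this increase must begin at $z=0$.

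We express the gain in terms of $w$ by setting

$$\tau(w)=\sigma(w^{1/d})/\sigma(1).$$

Then $\tau\in\mathcal K$ and $\tau(1)=1$. By monotonicity,

$$\int_1^\infty\frac{ds}{s\,\sigma(s)}<\infty\iff\sum_j\frac1{\tau(2^j)}<\infty\iff\sum_j\frac1{\tau(4^j)}<\infty. \tag{10}$$

### 3.1 Sufficiency

All of the Lyapunov functions will have the form

$$V=\log(1+W),\qquad W=q+\varphi(z),\qquad\varphi\ge0.$$

Wherever $\varphi$ is differentiable, (9) gives

$$\nabla W\cdot f=-(1+|x|^2)\big(|x|^2+z\varphi'(z)\big)+x_2^2\big[zw-(z^3w^{1+\nu}+v)\varphi'(z)\big]. \tag{11}$$

**Lemma 3.5** Let $g:(0,\infty)\to\mathbb R_{\ge0}$ be continuous and integrable near $0$. Suppose that $H\in\mathcal K$ satisfies

$$zw\big(1-z^2w^\nu g(z)\big)\le H(w)\qquad\forall z>0,\ w\ge0. \tag{12}$$

Extend $g$ by zero to $z\le0$, and let $\varphi(z)=\int_0^zg$. Then for all $x$, $u$ and $\zeta\in\partial_DV(x)$,

$$\zeta\cdot f(x,u)\le-\frac{(1+|x|^2)(|x|^2+zg(z))}{1+W}+2H(|u|^d). \tag{13}$$

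In particular, $V$ is an iIOSS Lyapunov function for every $h$, with $\sigma_2(s)=2H(s^d)$.

*Proof.* For $z>0$ the bracket in (11) is at most $H(w)$. For $z<0$ it equals $zw\le0$. Since $x_2^2\le2(1+W)$, this proves (13) for $z\ne0$.

Let $z=0$ and $\zeta\in\partial_DV(x)$. Since $W=e^V-1$, convexity of the exponential gives $(1+W)\zeta\in\partial_DW(x)$. Taking increments in the directions $(-1,0)$ and $(0,\pm1)$, we find $(1+W)\zeta=(c,x_2)$ with $c\ge0$. Hence

$$(1+W)\,\zeta\cdot f=-(1+|x|^2)|x|^2-c\,v\,x_2^2,$$

and (13) holds again.

Finally, (4) and (5) hold with $\underline\alpha(s)=\log(1+s^2/2)$, $\overline\alpha(s)=\log(1+s^2/2+\varphi(s))$ and $\kappa(s)=s^2/(1+s^2/2+\varphi(s))$. ∎

**Lemma 3.6** Let $r>\nu-1$, and put $\lambda=1-\nu/(1+r)$. With $\varphi(z)=z_+^r/r$, the function $V$ is an iIOSS Lyapunov function of class $\Lambda^r$, and

$$\zeta\cdot f(x,u)\le-\min\{1,r/2\}\,|x|^2+2|u|^{d\lambda}\qquad\forall\zeta\in\partial_DV(x). \tag{14}$$

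*Proof.* Take $g(z)=z^{r-1}$. The left side of (12) is positive only when $z<w^{-\nu/(1+r)}$, so (12) holds with $H(w)=w^\lambda$. Moreover $|x|^2+zg(z)=2q+r\varphi\ge\min\{2,r\}W$, and

$$\frac{(1+2q)W}{1+W}\ge\frac{(1+2q)q}{1+q}\ge q.$$

Thus (13) implies (14). ∎

For large $r$, Lemma 3.6 provides a $C^1$ ISS Lyapunov function. The system is therefore forward complete and ISS [12].

*Proof.* Theorem 1 (sufficiency)

Here $\nu=1$. Item 2 follows from Lemma 3.6.

For items 1, 3 and 4 we build a single function $g$ from $\sigma$. For $j\ge0$ let

$$w_j=\inf\{w\ge1: w\ge2^j\tau(w)\},\qquad\varepsilon_j=4^{j+1}/w_j.$$

If the set is empty, we take $w_j=\infty$ and $\varepsilon_j=0$. If $w_j$ is finite, then

$$w_j\ge2^j\tau(w_j)\ge2^j. \tag{15}$$

Choose smooth functions $\eta,\eta_\infty:\mathbb R\to[0,1]$. The first equals $1$ on $[1/2,1]$ and is supported in $[1/4,2]$. The second equals $0$ for $z\le1/2$ and $1$ for $z\ge1$. Define

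$$g(z)=\eta_\infty(z)+\sum_{j\ge0}\varepsilon_j\,\eta(2^jz),\qquad z>0.$$

The sum is locally finite, with at most four terms contributing at any point.

We claim that (12) holds with $H(w)=\sqrt w$ for $w\le1$ and $H(w)=\tau(w)$ for $w\ge1$.

- If $z\ge1$, then $g(z)\ge1$. The left side of (12) is positive only when $z^2w<1$, and then $w<1$ and $zw<\sqrt w$.
- If $z\le1$ and $w\le1$, then $zw\le\sqrt w$.
- Suppose $2^{-j-1}\le z\le2^{-j}$ and $w\ge1$. If $w<w_j$, then $zw\le2^{-j}w<\tau(w)$. If $w\ge w_j$, then $z^2wg(z)\ge4^{-j-1}w_j\varepsilon_j=1$.

By Lemma 3.5, we obtain a Lyapunov function with input gain $\sigma$ whenever $g$ is integrable near $0$. It remains to examine $g$ there.

Under the condition in item 1, (15) gives $w_j\ge2^j\tau(2^j)$. The $j$th term of the sum has integral at most $2^{1-j}\varepsilon_j\le8/\tau(2^j)$. So $g$ is integrable near $0$, by (10). Proposition 2.3 then shows that (7) is iIOSS with input gain $\sigma$.

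Under the condition in item 3, we have $w^{k/(1+k)}=o(\tau(w))$. For finite $w_j$, (15) gives

$$\frac{2^{j(1+k)}}{w_j}\le\Big(\frac{w_j^{k/(1+k)}}{\tau(w_j)}\Big)^{1+k}.$$

Since $w_j\ge2^j$, it follows that $2^{j(k-1)}\varepsilon_j\to0$. Hence the derivatives of $g$ of orders $0,\dots,k-1$ tend to zero as $z\downarrow0$, and $V$ is $C^k$. Since $g$ does not depend on $k$, item 4 follows as well.

For item 5, take $\varphi(z)=\sqrt{1+z^2}-1$ on all of $\mathbb R$, so that $V$ is analytic. We have $z\varphi'\ge0$ and $|\varphi'|\le1$ everywhere, and $\varphi'\ge1/2$ for $z\ge1$. The bracket in (11) is thus at most $w+v$ for $z\le1$. For $z\ge1$ it is at most $zw(1-z^2w/2)+v\le\sqrt{2w}+v$. So (4) and (5) hold with $\underline\alpha,\overline\alpha,\kappa$ given by the formulas in Lemma 3.5, and with $\sigma_2(s)=4s^d+3s^{d/2}$. ∎

### 3.2 Necessity

A Lyapunov function need not have the form used above, and it need not be differentiable. We reduce to one variable by writing the dissipation inequality in the sense of distributions and averaging over $q$.

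**Lemma 3.7** Let $V$ be a locally bounded Borel function which satisfies (6), with $\kappa=0$, along the solutions of (7). Then for each $\mu\in\mathbb R^2$,

$$f(\cdot,\mu)\cdot\nabla V\le\sigma_1(|h|)+\sigma_2(|\mu|)$$

in the sense of distributions.

*Proof.* Let $\Phi_t$ be the local flow of the smooth field $f(\cdot,\mu)$, and let $\vartheta\ge0$ be a test function. Multiply (6) by $\vartheta(x(0))/t$ and integrate over $x(0)$. For small $t>0$, a change of variables turns the left side into

$$\int V\,\frac{(\vartheta\circ\Phi_{-t})\det D\Phi_{-t}-\vartheta}{t}\,dx.$$

As $t\downarrow0$, this tends to $-\int V\operatorname{div}(\vartheta f(\cdot,\mu))\,dx$. The right side tends to $\int(\sigma_1(|h|)+\sigma_2(|\mu|))\,\vartheta\,dx$. ∎

On the region $\Omega=\{x_2>0,\ |z|<1,\ q>1\}$, the pair $(z,q)$ is an analytic coordinate system with range $(-1,1)\times(1,\infty)$. We write $V(z,q)$, $V_z$ and $V_q$ with respect to these coordinates.

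**Lemma 3.8** Suppose $\liminf_{s\to\infty}\sigma(s)/s^d=0$. Let $V:\mathbb R^2\to\mathbb R_{\ge0}$ be a locally bounded Borel function which tends to infinity with $|x|$. Assume that, for some continuous $\omega:\mathbb R^2\to\mathbb R_{\ge0}$ and all $\mu$,

$$f(\cdot,\mu)\cdot\nabla V\le\omega\,(1+\sigma(|\mu|)) \tag{16}$$

in the sense of distributions on $\Omega$. Then there exist $\chi\in C_c^\infty(1,\infty)$ and $K\ge1$ such that

$$\psi(z)=\int V(z,q)\chi(q)\,dq$$

has the following properties. Its distributional derivative $\psi'$ is a finite nonnegative measure on $(-1,1)$, this measure vanishes on $(-1,0)$, and

$$\psi'\big((\delta,2\delta)\big)\ge\frac1{16\,\delta\,w^\nu}\qquad\text{whenever }w\ge1\text{ and }\frac{K\tau(w)}{w}\le\delta\le\frac12. \tag{17}$$

*Proof.* On $\Omega$ we have $x_2^2=2q-z^2>1$, and $B=(1+2q)/x_2^2$ takes values in $(0,3]$. Dividing (16) by $x_2^2$ and using (9), we get

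$$-(z^3w^{1+\nu}+v+Bz)V_z+(zw-2qB)V_q\le\omega\,(1+\sigma(|\mu|)). \tag{18}$$

Choose $s_i\to\infty$ with $\sigma(s_i)/s_i^d\to0$. Take $\mu=(0,s_i)$, divide (18) by $v$, and let $i\to\infty$. This gives $V_z\ge0$. Taking $\mu=(s_i,0)$ and dividing by $w^{1+\nu}$ gives $z^3V_z\ge0$ in the same way. Hence $V_z$ is a nonnegative measure which vanishes on $\{z<0\}$.

Pick $R>3$ so large that $\inf_{q\ge R}V\ge1+\sup_{q\le3}V$. Let $\chi$ be smooth and supported in $[2,R+1]$, increasing to $1$ on $[2,3]$, equal to $1$ on $[3,R]$, and decreasing on $[R,R+1]$. Then

$$-\int V(z,q)\chi'(q)\,dq\ge1\qquad\forall z\in(-1,1). \tag{19}$$

The properties of $V_z$ show that $\psi'\ge0$ and that $\psi'=0$ on $(-1,0)$. The measure $\psi'$ is finite because $\psi$ is bounded.

Now take $\mu=(w^{1/d},0)$ with $w\ge1$, and restrict (18) to $z>0$. Since $V_z\ge0$, the inequality remains true when $Bz$ is replaced by $3z$. Integrate it against $\chi(q)$. By (19), the term $zwV_q$ contributes at least $zw$. The term $-2qBV_q$ contributes $\int V\,\partial_q(2qB\chi)\,dq$, which is bounded independently of $z$ and $w$. Since $\tau(w)\ge1$, there is a constant $C\ge1$, independent of $w$, such that

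$$(z^3w^{1+\nu}+3z)\,\psi'\ge zw-C\tau(w)$$

as measures on $(0,1)$.

Put $K=2C$. For $z>K\tau(w)/w$ the right side is at least $zw/2$. In the same range $z^2w^{1+\nu}\ge(zw)^2\ge1$, so the coefficient on the left is at most $4z^3w^{1+\nu}$. Therefore $\psi'\ge1/(8z^2w^\nu)$ there. Integration over $(\delta,2\delta)$ gives (17). ∎

Since $\chi$ has compact support, $\psi$ is $\Lambda^r$, $C^k$ or analytic whenever $V$ has that property on $\Omega$.

**Lemma 3.9** Assume the hypotheses of Lemma 3.8. Let $r>0$ and $\lambda=1-\nu/(1+r)$. If $V$ is of class $\Lambda^r$ on $\Omega$, then $w^\lambda=O(\tau(w))$. If $r$ is an integer and $V$ is $C^r$ on $\Omega$, then $w^\lambda=o(\tau(w))$.

*Proof.* Consider any sequence $w\to\infty$ along which $\tau(w)/w^\lambda$ is bounded. Since $\lambda<1$, the numbers $\delta=K\tau(w)/w$ tend to zero. By (17), for large $w$ in the sequence,

$$\frac{\psi(2\delta)-\psi(0)}{\delta^r}\ge\frac1{16\,\delta^{1+r}w^\nu}=\frac1{16}\Big(\frac{w^\lambda}{K\tau(w)}\Big)^{1+r}.$$

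The function $\psi$ is constant on $(-1,0]$, so (2) applies. In the $\Lambda^r$ case the left side is bounded, so $\tau(w)/w^\lambda$ cannot tend to zero along the sequence. In the $C^r$ case the left side tends to zero, so no such sequence exists. ∎

*Proof.* Theorem 1 (necessity)

If $s^d=O(\sigma(s))$, all five conditions hold. We may therefore assume $\liminf\sigma(s)/s^d=0$. Let $V$ be either an iIOSS Lyapunov function with input gain $\sigma$, or the function $S$ of Remark 2.4 for an estimate (3) with $\gamma_2=O(\sigma)$. By Proposition 2.3 and Lemma 3.7, $V$ satisfies (16). Thus Lemma 3.8 applies, with $\nu=1$.

Let $j\ge1$. If $K\tau(4^j)\le2^j$, take $\delta=2^{-j}$ and $w=K2^j\tau(4^j)$. Then $1\le w\le4^j$, so $K\tau(w)/w\le\delta$, and (17) gives

$$\frac1{\tau(4^j)}\le16K\,\psi'\big((2^{-j},2^{1-j})\big).$$

For every other $j$ we have $1/\tau(4^j)<K2^{-j}$. The intervals are disjoint and $\psi'$ is finite, so $\sum_j1/\tau(4^j)<\infty$. By (10), this proves necessity in item 1 and in the last assertion of the theorem.

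Items 2 and 3 follow from Lemma 3.9, since $\lambda=r/(1+r)$. Item 4 follows from item 3, since $dk/(1+k)\to d$.

For item 5, note that $\liminf\tau(w)/w=0$, so some pair $(w,\delta)$ is admissible in (17). If $V$ were analytic, then $\psi$ would be an analytic function on $(-1,1)$ which is constant on $(-1,0)$ but not on $(0,1)$. This is impossible. ∎

*Proof.* (Proposition 3.4) Take $d=4$, $\nu=(k+1)/2$ and $r=k$, so that $\lambda=1/2$. By (14), twice the function of Lemma 3.6 solves (8) with $\gamma=4$. A solution which is $C^k$ off the origin would satisfy (16) with $\sigma(s)=s^2$. Then $\tau(w)=w^{1/2}=w^\lambda$, which contradicts Lemma 3.9. ∎

## 4 Trade-offs Involving the Output Gain

For a system $\Sigma$ of the form (1), let $\mathcal A(\Sigma)$ be the set of triples $(r,p_1,p_2)\in[0,\infty)\times(0,\infty)^2$ for which $\Sigma$ admits an iIOSS Lyapunov function of class $\Lambda^r$ with

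$$\sigma_1(s)=O(s^{p_1})\qquad\text{and}\qquad\sigma_2(s)=O(s^{p_2}).$$

This set is *monotone*: a triple remains in it when $r$ is decreased or either $p_i$ is increased. For nonempty open sets there is no other restriction.

**Theorem 2** *Let $\mathcal A\subseteq[0,\infty)\times(0,\infty)^2$ be nonempty, relatively open and monotone. There is a forward complete system $\Sigma$, with $f\in C^\infty$, $x\in\mathbb R^2$, $u\in\mathbb R$ and $y=x$, such that:*

1. *for every pair $\gamma_1,\gamma_2\in\mathcal K$, the estimate (3) holds with suitable $\alpha$ and $\beta$;*
2. *the function $|x|^2$ is an iIOSS Lyapunov function, for some gains;*
3. *$\mathcal A(\Sigma)=\mathcal A$.*

**Remark 4.1** Take $\mathcal A=\{r<p_1\}$. Among Lyapunov functions with polynomially bounded input gain, there is then one of class $C^k$ with output gain $O(s^{p_1})$ exactly when $p_1>k$. No $C^\infty$ Lyapunov function has both gains polynomially bounded, although (3) holds with bounded gains. With $\mathcal A=\{r<p_1+p_2\}$, regularity can be paid for with either gain. □

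**Remark 4.2** The construction in [7] gives a continuous Lyapunov function with $\sigma_1=O(\gamma_1)$ and $\sigma_2=O(\max\{\gamma_2,\gamma_0\})$. Here $\gamma_0\in\mathcal K_\infty$ is chosen so that inputs of bounded $\gamma_0$-energy give bounded reachable sets in bounded time. For the systems below, $\gamma_0$, $\gamma_1$ and $\gamma_2$ can all be taken linear. Yet with $\mathcal A=\{p_1>1\}$ no continuous Lyapunov function has linear gains. The Lipschitz hypothesis in [7] is stated uniformly in $u$, and it enters through Proposition 3.13 there. Thus those bounds on the gains fail if uniformity is assumed only on bounded sets of input values. □

We now construct $\Sigma$. Let $(\rho_j,a_j,b_j)$, $j\ge1$, be a list of the points of $\mathcal A$ with positive rational coordinates, in which each such point occurs infinitely often. On the annulus $R_j=\{e^j<|x|<e^{j+1}\}$ we use coordinates $(\ell,\theta)$, where

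$$x=e^{j+\ell}(\cos\theta,\sin\theta),\qquad0<\ell<1,\quad-\pi<\theta\le\pi.$$

Let $\varphi_j$ be a function on the circle, with values in $[0,1/10]$, which is smooth away from $\theta=0$ and satisfies

$$\varphi_j(\theta)=\theta_+^{\rho_j}/20\qquad\text{for }|\theta|\le1.$$

Fix smooth functions $\eta_0,\dots,\eta_3:\mathbb R\to[0,1]$ such that

- $\eta_0$ is positive exactly on $(0,1/4)\cup(3/4,1)$;
- $\eta_1$ is positive exactly on $(1/4,3/4)$;
- $\eta_2$ is positive exactly on $(-1,0)\cup(0,1)$, and all of its derivatives vanish at $0$;
- $\eta_3$ equals $1$ on $[1/4,3/4]$ and has compact support in $(0,1)$.

On $R_j$ define

$$X_j=\eta_0(\ell)\,\partial_\ell+\eta_1(\ell)\eta_2(\theta)\big(\partial_\theta-\varphi_j'(\theta)\,\partial_\ell\big),$$

$$f(x,u)=c_j(u)\,\eta_3(\ell)\,\partial_\ell+\sinh(u)\,X_j,\qquad c_j(u)=j^2e^{ja_j}+(1+u^2)^{b_j/2}.$$

Put $f=0$ outside the annuli. The product $\eta_2\varphi_j'$, defined to be zero at $\theta=0$, is smooth because $\eta_2$ is flat there. Hence $f$ is smooth.

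### 4.1 Sufficiency

*Proof.* Theorem 2 (items 1 and 2, and $\mathcal A\subseteq\mathcal A(\Sigma)$)

All points outside the annuli are equilibria for every input, so each annulus is invariant. The system is therefore forward complete, and

$$|\xi|/e\le|x(t,\xi,u)|\le e|\xi|.$$

In particular, the integral in (3) is at least $t\gamma_1(|\xi|/e)$. So (3) holds with $\alpha(s)=s/e$ and the $\mathcal{KL}$ function

$$\beta(s,t)=se^{-t}+\max_{0\le s'\le s}\big\{s'-t\gamma_1(s'/e)\big\}.$$

For item 2, the function $F(x,u)=2x\cdot f(x,u)+|x|^2$ is continuous and vanishes at $(0,0)$. Choose $\sigma\in\mathcal K$ with $\sigma(s)\ge\max\{F(x,u):|x|,|u|\le s\}$. Then $F(x,u)\le\sigma(|y|)+\sigma(|u|)$, which is (5).

Now let $(r,p_1,p_2)\in\mathcal A$. By openness, $\mathcal A$ contains a positive rational point $(\rho,a,b)$ with $\rho>r$, $a<p_1$ and $b<p_2$. Let $J$ be the infinite set of indices at which this point is listed. Choose a smooth nondecreasing $G$ which equals $0$ on $(-\infty,2/5]$ and $1$ on $[3/5,\infty)$. For $j\in J$ put

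$$V_j=G(\ell+\varphi_j(\theta))\quad\text{on }R_j,$$

with $V_j=0$ for $|x|\le e^j$ and $V_j=1$ for $|x|\ge e^{j+1}$. This function is of class $\Lambda^\rho$. It is locally constant outside the part of $R_j$ where $3/10\le\ell\le3/5$.

Let $V_0$ be smooth, positive definite, and equal to $1$ for $|x|\ge1$. The locally finite sum

$$V=V_0+\sum_{j\in J}V_j$$

is of class $\Lambda^\rho\subset\Lambda^r$. It is positive definite, and it is proper because $J$ is infinite. So (4) holds.

Outside the annuli $R_j$ with $j\in J$, either $f=0$ or $V$ is locally constant. On $R_j$ with $j\in J$, we claim that

$$\zeta\cdot f(x,u)=c_j(u)\,G'(\ell+\varphi_j(\theta))\qquad\forall\zeta\in\partial_DV(x).$$

For $\theta\ne0$, this holds because $V$ is smooth and $X_jV=0$. On the ray $\theta=0$ the field $f$ is radial and $V$ is smooth along the ray. So $\zeta\cdot f$ is the ordinary directional derivative, and the formula holds there too.

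Since $a<p_1$, $b<p_2$ and $|x|>e^j$ on $R_j$, we have $c_j(u)\le C(|x|^{p_1}+|u|^{p_2})$ there, with $C$ independent of $j\in J$. After enlarging $C$, we obtain

$$\zeta\cdot f(x,u)\le-|x|^{p_1}+C|y|^{p_1}+C|u|^{p_2}$$

on the whole plane. ∎

### 4.2 Necessity

*Proof.* Theorem 2 ($\mathcal A(\Sigma)\subseteq\mathcal A$)

Suppose that $(r,p_1,p_2)\notin\mathcal A$, and that $V\in\Lambda^r$ is an iIOSS Lyapunov function with $\sigma_i(s)\le C(1+s^{p_i})$. We will show that $V$ is bounded on the sequence $(e^j,0)$.

First, $V$ is constant on each orbit of $X_j$. To see this, fix $T>0$ and apply a constant input $\mu$ for time $T/|\sinh\mu|$. As $\mu\to\pm\infty$, the field $f(\cdot,\mu)/|\sinh\mu|$ converges in $C^1$ on $\overline{R_j}$ to $\pm X_j$. The endpoint of the solution therefore converges to the time-$T$ image under the flow of $\pm X_j$. The right side of (6) is at most a constant times $(1+|\mu|^{p_2})/|\sinh\mu|$, which tends to zero. By continuity, $V$ is nonincreasing along both flows.

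Put $U_j(\ell)=V(e^{j+\ell},0)$ for $0\le\ell\le1$. On the ray $\theta=0$, the segments $0<\ell<1/4$ and $3/4<\ell<1$ are orbits of $X_j$. By continuity,

$$\Delta_j:=V(e^{j+1},0)-V(e^j,0)=U_j(3/4)-U_j(1/4).$$

On the remaining segment $X_j$ vanishes, and a constant input $\mu$ gives $\dot\ell=c_j(\mu)$. So (6) yields

$$\Delta_j\le\frac{C\big(2+e^{(j+1)p_1}+|\mu|^{p_2}\big)}{2\big(j^2e^{ja_j}+(1+\mu^2)^{b_j/2}\big)}\qquad\forall\mu\in\mathbb R. \tag{20}$$

The set $\mathcal A$ is monotone and contains $(\rho_j,a_j,b_j)$. Hence, for each $j$, at least one of the following three cases occurs.

If $p_1<a_j$, take $\mu=0$ in (20). This gives $\Delta_j\le C'/j^2$, where $C'=C(2+e^{p_1})$.

If $p_2<b_j$, let $\mu\to\infty$ in (20). This gives $\Delta_j\le0$.

If $r>\rho_j$, fix $\ell\in(1/4,3/4)$, and let $\theta\ne0$ be small. Consider the arc with coordinates

$$\big(\ell+\varphi_j(\theta)-\varphi_j(t\theta),\ t\theta\big),\qquad0<t\le1.$$

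The field $X_j$ is tangent to this arc and does not vanish on it, so the arc lies in a single orbit. Letting $t\downarrow0$, we see that the value of $V$ at the point with coordinates $(\ell,\theta)$ is $U_j(\ell+\varphi_j(\theta))$. As a function of $\theta$, this value is of class $\Lambda^r$ near $0$ and is constant for $\theta\le0$. By (2),

$$U_j(\ell+\theta^{\rho_j}/20)-U_j(\ell)=O(\theta^r)=o(\theta^{\rho_j})\qquad\text{as }\theta\downarrow0.$$

Thus the continuous function $U_j$ has right derivative zero at every point of $(1/4,3/4)$. It is therefore constant there, and $\Delta_j=0$.

In every case $\Delta_j\le C'/j^2$. Summing over $j$ shows that $V(e^j,0)$ is bounded, which contradicts (4). ∎
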